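\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{booktabs}
\usepackage[margin=1.15in]{geometry}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\anc}{\operatorname{Anc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cyc}{\operatorname{cyc}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Sampling the Potts and Random Cluster Models below the Order--Disorder Point on Every Bounded-Degree Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For integers $q,\Delta\geq3$, approximating the partition function of the ferromagnetic $q$-state Potts model on graphs of maximum degree $\Delta$ is \#BIS-hard above the order--disorder point of the random $\Delta$-regular graph. This work gives a matching algorithm strictly below that point. Fix $\Delta\geq 3$, a real $q\geq1$, and an edge parameter $p$ below the critical point. On every $n$-node graph of maximum degree $\Delta$, the heat bath chain for the random cluster model, started with all edges closed, comes within total variation distance $\epsilon$ of its target in $(n/\epsilon)^{C}$ steps, where $C=C(p,q,\Delta)$. For rational parameters this gives a fully polynomial randomized approximation scheme. It also gives an exact sampler that runs in time polynomial in $n/\epsilon$ with probability $1-\epsilon$; no polynomial bound on the expected time is claimed.
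\end{abstract}

\section{Introduction}
\label{SEC:intro}

The backbone coupling developed here is a method for bounding the time that a random cluster chain needs when it starts from the empty configuration. The method asks only that clusters be small on average under free boundary conditions. Together with an estimate of the average cluster size, it locates the computational threshold of the ferromagnetic Potts model on graphs of bounded degree.

The starting point is Huber's partially recursive acceptance rejection (PRAR)~\cite{huber}. That work treats independent sets and the random cluster model, among others, and for the latter it covers $p<1/\Delta$ on graphs of maximum degree $\Delta$. For independent sets, recursive samplers have since reached every fugacity below the threshold at which sampling becomes hard~\cite{marginal,local}. For the random cluster model the corresponding candidate is
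\begin{equation}
\label{EQN:pc}
p_c(q,\Delta)=
\begin{cases}
\dfrac{q}{q+\Delta-2}, & 1\leq q\leq 2,\\[2ex]
1-\dfrac{(q-1)^{1-2/\Delta}-1}{q-2}, & q>2.
\end{cases}
\end{equation}
For $q\leq 2$ this is the percolation threshold of the free measure on the $\Delta$-regular tree. For $q>2$ it is the order--disorder point of the random $\Delta$-regular graph~\cite{gsvy,bbc}, and it lies strictly above the uniqueness threshold $p_u$ of the tree. Galanis, \v{S}tefankovi\v{c}, Vigoda and Yang~\cite{gsvy} proved that for integers $q,\Delta\geq3$ and $p>p_c$, approximating the partition function is \#BIS-hard. That is, it is at least as hard as approximately counting independent sets in bipartite graphs.

The case $q=2$ is tractable for every $p$~\cite{js,gj}. For $q>2$ there have been two lines of algorithmic work. The first treats all graphs of maximum degree $\Delta$, using path coupling~\cite{bgp}, cluster expansions~\cite{bchpt} or zeros of the partition function~\cite{cdkpr}. These results stop well short of $p_c$. Tractability on all such graphs even for $p<p_u$ is recorded as an expectation in~\cite{bgpz}.

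The second line restricts the graph. Random regular graphs have been handled up to $p_u$ in~\cite{bg} and beyond it in~\cite{hjp,ggs}, expanders with large $q$ and $\Delta$ in~\cite{carlson}, and lattices in~\cite{bchpt,gs}. Between $p_u$ and $p_c$ the ordered phase is metastable on random regular graphs, and for integer $q\geq3$ the heat bath chain needs exponential time from its worst start~\cite{meta,ullrich}. So an analysis that reaches $p_c$ has to use a good starting state, as was done on lattices in~\cite{gs}.

This paper shows that the heat bath chain, started with all edges closed, is within total variation distance $\epsilon$ of its target after $(n/\epsilon)^C$ steps in each of the following settings.
\begin{itemize}
\item
On all graphs of maximum degree $\Delta\geq3$, for every real $q\geq1$ and every $p<p_c(q,\Delta)$, with $C=C(p,q,\Delta)$. For rational parameters this gives a fully polynomial randomized approximation scheme (FPRAS) for the partition function. For the Potts model with $q\geq 3$ it matches the hardness result of~\cite{gsvy}, leaving only the point $p=p_c$.
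\item
On graphs of arbitrary degree with edge weights $w_e=p_e/(1-p_e)$, when $q>2$ and for a fixed $\delta\in(0,1)$ every node $v$ satisfies
\begin{equation}
\label{EQN:node}
\sum_{e\ni v}\ln\frac{1+w_e}{1+w_e/(q-1)}\leq 2(1-\delta)\ln(q-1).
\end{equation}
Here $C=C(q,\delta)$.
\item
On all finite subgraphs of a fixed infinite, connected, locally finite transitive graph, for $q\geq1$ and $p$ below the percolation threshold of its free random cluster measure. Here $C$ depends on $p$, $q$ and the infinite graph.
\end{itemize}

The exponent $C$ obtained here is large, and it grows without bound as $p$ approaches $p_c$. Unlike PRAR, the algorithm does not run in linear expected time. What is gained is the range of parameters.

Section~\ref{SEC:models} describes the models and the known inequalities that are used. Section~\ref{SEC:theory} shows that a bound on average cluster size gives a polynomial running time. Section~\ref{SEC:apply} proves that bound in the three settings above, and Section~\ref{SEC:perfect} shows how to make the output exact.

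\section{Models}
\label{SEC:models}

\subsection{Random Cluster}

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m\geq1$ edges. Fix $q\geq1$ and weights $w_e>0$. A configuration is a set $A\subseteq E$ of \emph{open} edges. Write $w^A=\prod_{e\in A}w_e$, and let $c(A)$ be the number of components of $(V,A)$. The random cluster measure is
\[
\phi(A)=\frac{w^Aq^{c(A)}}{Z},\qquad Z=\sum_{A\subseteq E}w^Aq^{c(A)}.
\]
The model with edge parameter $p\in(0,1)$ has $w_e=p/(1-p)$ for every $e$. Write $\phi(f)$ for the mean of $f$, and $\ind_e$ for the indicator that $e$ is open. Three known facts are needed. The first two are in~\cite[Chapters 2 and 3]{grimmett}.

\begin{enumerate}
\item[(F1)]
Given the other edges, $e$ is open with probability $p_e=w_e/(1+w_e)$ if its ends are joined by other open edges, and with probability $p'_e=w_e/(q+w_e)$ otherwise. With $\rho_e=w_e/[(1+w_e)(q+w_e)]$,
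\[
p'_e(1-p_e)=\rho_e,\qquad p_e(1-p'_e)=q\rho_e,\qquad p_e-p'_e=(q-1)\rho_e.
\]
\item[(F2)]
Increasing functions are positively correlated (the FKG inequality). The conditional law given the states of some edges is stochastically increasing in those states. Lowering weights or deleting edges makes $\phi$ stochastically smaller.
\item[(F3)]
Suppose an event $\mathcal{D}$ is decided by a procedure that examines edges adaptively, one at a time. Let $r_e$ be the probability under $\phi$ that $e$ is examined. Then every increasing event $\mathcal{A}$ satisfies
\[
\cov(\ind_{\mathcal{A}},\ind_{\mathcal{D}})\leq\sum_{e\in E}r_e\cov(\ind_{\mathcal{A}},\ind_e).
\]
\end{enumerate}
Fact (F3) is the inequality of O'Donnell, Saks, Schramm and Servedio~\cite{osss}, as extended to monotonic measures by Duminil-Copin, Raoufi and Tassion~\cite{drt}. The form with two events is in Hutchcroft~\cite[Section 2]{hutchcroft}.

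Let $\tau(u,v)$ be the probability that $u$ and $v$ lie in the same component, so $\tau(v,v)=1$. The running time will be controlled by
\[
\chi(w)=\max_{\emptyset\neq S\subseteq V}\ \frac1{|S|}\sum_{u,v\in S}\tau(u,v).
\]
This is an average over $u\in S$. A bound on $\chi$ does not by itself bound the expected cluster size of every node.

\subsection{Potts}

For an integer $q$ and $B>1$, the ferromagnetic Potts model gives a coloring in $\{1,\ldots,q\}^V$ a factor $B$ for each monochromatic edge. Its partition function is $Z$ with $w_e=B-1$, that is, with $p=1-1/B$. Giving each component of a draw from $\phi$ an independent uniform color produces a draw from the Potts model~\cite[Chapter 1]{grimmett}.

\section{Theory}
\label{SEC:theory}

The algorithm is the ordinary single edge chain.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{{\tt Heat\_Bath}\quad{\em Input:} $t$\quad{\em Output:} $A$}\\
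\midrule
1) & $A\leftarrow\emptyset$\\
2) & Repeat $t$ times\\
3) & \hspace*{1em} Draw $e$ uniformly from $E$ and $U$ uniformly from $[0,1]$\\
4) & \hspace*{1em} $A\leftarrow A\setminus\{e\}$\\
5) & \hspace*{1em} If $U<p'_e$, or if $U<p_e$ and $A$ joins the ends of $e$, add $e$ to $A$\\
\bottomrule
\end{tabular}
\end{center}

Let $P$ be its transition kernel. It is reversible for $\phi$. It is also monotone: two copies that share $e$ and $U$ preserve inclusion.

Throughout this section assume that, for constants $K\geq1$ and $\lambda>1$,
\begin{equation}
\label{EQN:hyp}
\chi(\lambda w)\leq K,
\end{equation}
where $\lambda w$ denotes the weights $\lambda w_e$. By (F2), the assumption passes to every spanning subgraph.

\subsection{Ordering the nodes}

Given a total order on $V$, call $v$ an \emph{ancestor} of $u$ in $A$ if some open path from $u$ to $v$ has $v$ as its largest node. Write $\anc_A(u)$ for the set of ancestors, which includes $u$. These are the weak reachability sets that characterize tree-depth~\cite{sparsity}. They turn out to be small whether or not the clusters are. The proof adapts Hutchcroft's argument for cluster volumes~\cite{hutchcroft}.

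\begin{lemma}
\label{LEM:order}
There is an order on $V$ such that for every $k\geq K$,
\[
\eta_k:=\phi\Big(\max_u|\anc_A(u)|>k\Big)\leq n\lambda^{-(k-K)/(2K)}.
\]
\end{lemma}

\begin{proof}
In this paragraph compute $\tau$ with weights $\lambda w$. By~\eqref{EQN:hyp}, every nonempty $S$ contains a node $u$ with $\sum_{v\in S}\tau(u,v)\leq K$. Start with $S=V$, make such a node the smallest, remove it, and repeat. The resulting order has $\sum_{v\geq u}\tau(u,v)\leq K$ for every $u$.

For $0\leq\theta\leq\ln\lambda$, let $\phi_\theta$ have weights $e^\theta w$. By (F2),
\begin{equation}
\label{EQN:meananc}
\phi_\theta(|\anc_A(u)|)\leq K\qquad\text{for all }u\in V.
\end{equation}
Fix $u$ and let $\mathcal{A}$ be the increasing event $\{|\anc_A(u)|>k\}$. For $v\geq u$, the event $\{v\in\anc_A(u)\}$ is decided by exploring the cluster of $v$ in the subgraph induced by the nodes $\leq v$. This exploration examines an edge $ab$ only if $v\in\anc_A(a)\cup\anc_A(b)$. By~\eqref{EQN:meananc}, the probabilities of examining a given edge therefore sum over $v$ to at most $2K$.

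Now sum (F3) over $v$, noting that $\cov_\theta(\ind_{\mathcal A},\ind_e)\geq0$:
\[
(k-K)\phi_\theta(\mathcal{A})
\leq\cov_\theta(\ind_{\mathcal{A}},|\anc_A(u)|)
\leq2K\sum_e\cov_\theta(\ind_{\mathcal{A}},\ind_e)
=2K\frac{d}{d\theta}\phi_\theta(\mathcal{A}).
\]
Integrating over $[0,\ln\lambda]$ gives $\phi_0(\mathcal{A})\leq\lambda^{-(k-K)/(2K)}$. A union bound over $u$ finishes the proof.
\end{proof}

This order is used only in the analysis. The algorithm never computes it.

\subsection{The backbone coupling}

The effect of opening an edge $e_1$ is measured with a disagreement coupling in the sense of~\cite{bm}. The procedure keeps a set $F$ of decided edges and two configurations $Y\subseteq X\subseteq F$. Let $Q$ be the node set of the component of $X$ that contains $e_1$. The \emph{backbone} is the set of nodes of $Q$ that still meet an edge outside $F$. As in~\cite{huber}, it is the unresolved part of the exploration, and work is always done at one end of it.

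\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{{\tt Backbone\_Coupling}\quad{\em Input:} $e_1$\quad{\em Output:} $(X,Y)$}\\
\midrule
1) & $F\leftarrow\{e_1\}$, $X\leftarrow\{e_1\}$, $Y\leftarrow\emptyset$\\
2) & While the backbone is nonempty\\
3) & \hspace*{1em} Let $e\notin F$ be the first undecided edge at the smallest backbone node\\
4) & \hspace*{1em} Draw $U$ uniformly from $[0,1]$\\
5) & \hspace*{1em} If $U<\phi(e\in A\mid A\cap F=X)$, add $e$ to $X$\\
6) & \hspace*{1em} If $U<\phi(e\in A\mid A\cap F=Y)$, add $e$ to $Y$\\
7) & \hspace*{1em} Add $e$ to $F$\\
8) & Draw $R$ from the law of $A\setminus F$ given $A\cap F=X$\\
9) & $X\leftarrow X\cup R$, $Y\leftarrow Y\cup R$\\
\bottomrule
\end{tabular}
\end{center}

By (F2), $Y\subseteq X$ is maintained. Before line 9, every edge of $X$ has both ends in $Q$.

\begin{lemma}
\label{LEM:backbone}
The following hold each time line 2 is reached.
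\begin{enumerate}
\item[(a)] If the backbone has $b$ nodes and $X'\subseteq X$, then the laws of $A\setminus F$ given $A\cap F=X$ and given $A\cap F=X'$ agree pointwise up to a factor $q^b$.
\item[(b)] Given the history so far, the two outputs have laws $\phi(\cdot\mid A\cap F=X)$ and $\phi(\cdot\mid A\cap F=Y)$.
\item[(c)] If the backbone has smallest node $u$, then it is contained in $\anc_X(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $R\subseteq E\setminus F$, the number of components of $X'\cup R$ that meet $Q$ is
\[
c(X'\cup R)-c(X\cup R)+1.
\]
Those containing no backbone node are exactly the components of $X'$ inside $Q$ that contain no backbone node, so they do not depend on $R$. There are at most $b$ others. Thus the displayed quantity varies by at most $b$ as $R$ varies, which proves (a).

At line 8 we have $b=0$, so $R$ has the correct conditional law for both $X$ and $Y$. Lines 5 and 6 also use the correct conditional probabilities. Backward induction on $|F|$ gives (b).

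For (c), first note that if $v,v'\in\anc_X(z)$ and $v<v'$, then $v'\in\anc_X(v)$, by joining the two paths at $z$. So it is enough to show that the backbone lies in $\anc_X(z)$ for some $z$. At the start, take $z$ to be the smaller end of $e_1$. Suppose the backbone has smallest node $u$ and lies in $\anc_X(u)$. It gains a node $v$ only when the edge $uv$ is added to $X$. If $v>u$, then $v\in\anc_X(u)$. If $v<u$, then $\anc_X(u)\cup\{v\}\subseteq\anc_X(v)$.
\end{proof}

For a function $f$ of the configuration, put $\partial_ef(A)=f(A\cup\{e\})-f(A\setminus\{e\})$. The next lemma turns the coupling into a path of single edge moves. Paths built from couplings appear in~\cite{flows}, and costs exponential in the width of an ordering appear in~\cite{bkmp}. Here the width is the size of the backbone.

\begin{lemma}
\label{LEM:cov}
If $f$ is increasing with values in $[0,1]$, then for every edge $e_1$ and every $k\geq K$,
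\[
\cov(f,\ind_{e_1})\leq\eta_k+q^{k+1}\sum_{e\in E}\rho_e\,\phi(\partial_ef).
\]
\end{lemma}

\begin{proof}
Let $(X,Y)$ be the output of the coupling and put $\pi=\phi(\ind_{e_1})$. By Lemma~\ref{LEM:backbone}(b),
\[
\cov(f,\ind_{e_1})=\pi(1-\pi)\,\mean[f(X)-f(Y)].
\]
Let $e_1,\ldots,e_N$ be the edges added to $F$, in order. Let $F_i=\{e_1,\ldots,e_i\}$, and let $\mathcal{H}_i$ be the history just after $e_i$ is decided. Both the event $\{N\geq i\}$ and the edge $e_i$ are determined by $\mathcal{H}_{i-1}$. The configurations
\[
W_i=(Y\cap F_i)\cup(X\setminus F_i)
\]
decrease from $W_0=X$ to $W_N=Y$. Put $D_i=f(W_{i-1})-f(W_i)\geq0$.

Let $\mathcal{G}_i$ be the event that $N\geq i$, that $e_i\in X\setminus Y$, and that the backbone has at most $k$ nodes just after $e_i$ is decided. By Lemma~\ref{LEM:backbone}(c),
\begin{equation}
\label{EQN:three}
f(X)-f(Y)\leq\ind\Big(\max_u|\anc_X(u)|>k\Big)+D_1+\sum_{i\geq2}\ind_{\mathcal{G}_i}D_i.
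\end{equation}
Take means and multiply by $\pi(1-\pi)$. The first term contributes at most $\eta_k$. Since $\partial_{e_1}f$ does not depend on the state of $e_1$, the second contributes
\[
(1-\pi)\,\phi(\ind_{e_1}\partial_{e_1}f)\leq(1-p'_{e_1})\,p_{e_1}\,\phi(\partial_{e_1}f)=q\rho_{e_1}\phi(\partial_{e_1}f).
\]

Now let $i\geq2$. On $\mathcal{G}_i$,
\[
D_i=\partial_{e_i}f\big((Y\cap F_{i-1})\cup(X\setminus F_i)\big),
\]
and both $Y\cap F_{i-1}$ and $(Y\cap F_{i-1})\cup\{e_i\}$ are subsets of $X\cap F_i$. By Lemma~\ref{LEM:backbone}(a) and (b), the law of $X\setminus F_i$ given $\mathcal{H}_i$ is at most $q^k$ times the law of $A\setminus F_i$ given either of these two values of $A\cap F_i$. The law of $Y\setminus F_i$ given $\mathcal{H}_{i-1}$ is a mixture of those two laws. Hence on $\mathcal{G}_i$,
\[
\mean[D_i\mid\mathcal{H}_i]\leq q^k\,\mean[\partial_{e_i}f(Y)\mid\mathcal{H}_{i-1}].
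\]
By (F1), $\prob(\mathcal{G}_i\mid\mathcal{H}_{i-1})\leq(q-1)\rho_{e_i}\ind(N\geq i)$. The edges $e_i$ are distinct, so
\[
\mean\sum_{i\geq2}\ind_{\mathcal{G}_i}D_i
\leq q^{k+1}\,\mean\sum_{i=2}^N\rho_{e_i}\partial_{e_i}f(Y)
\leq q^{k+1}\sum_{e\neq e_1}\rho_e\,\mean[\partial_ef(Y)].
\]
Finally $(1-\pi)\mean[\partial_ef(Y)]\leq\phi(\partial_ef)$. Adding the three contributions from~\eqref{EQN:three} proves the lemma.
\end{proof}

\subsection{The running time}

Lemma~\ref{LEM:cov} gives a weak Poincar\'e inequality for increasing functions. Such inequalities combine well with annealing~\cite{weak}, and here the annealing adds one edge at a time.

From now on $e_1,\ldots,e_m$ is a fixed listing of $E$. Let $G_j$ be the spanning subgraph with edges $e_1,\ldots,e_j$, and let $\phi_j$ and $Z_j$ be its measure and partition function. Let $P_j$ be the chain that draws $e$ uniformly from all of $E$, updates it as in {\tt Heat\_Bath} if it belongs to $G_j$, and otherwise does nothing. Thus $P_m=P$. Each $P_j$ is monotone. It is an average of orthogonal projections in $L^2(\phi_j)$, so its spectrum lies in $[0,1]$.

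Start $P_j$ from $\phi_{j-1}$, which is $\phi_j$ conditioned on $e_j$ being closed. The law stays $\phi_{j-1}$ until $e_j$ is first drawn. Just after that update, its density with respect to $\phi_j$ is
\begin{equation}
\label{EQN:psi}
\psi_j(A)=\frac{\phi_j(e_j\text{ closed}\mid\text{the other edges agree with }A)}{\phi_j(e_j\text{ closed})}.
\end{equation}
By (F1), $\psi_j$ is decreasing and $0\leq\psi_j\leq(1-p'_{e_j})/(1-p_{e_j})\leq q$.

\begin{lemma}
\label{LEM:tv}
There is $C=C(q,K,\lambda)$ such that for all $\epsilon\in(0,1)$, $j\leq m$ and $t\geq(n/\epsilon)^C$,
\[
\|P_j^t(\emptyset,\cdot)-\phi_j\|_{\rm TV}\leq\epsilon.
\]
\end{lemma}

\begin{proof}
Set
\[
\gamma=\Big(\frac{\epsilon}{qm^2}\Big)^2,\qquad
k=\Big\lceil K+\frac{2K\ln(2mn/\gamma)}{\ln\lambda}\Big\rceil,\qquad
T=\Big\lceil\Big(\frac{2m^2q^{k+1}}{\gamma}\Big)^2\Big\rceil.
\]
Lemmas~\ref{LEM:order} and~\ref{LEM:cov} apply to each $G_i$, with $\eta_k\leq\gamma/(2m)$.

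Fix $i$ and let $g=P_i^T(1-\psi_i/q)$. This function is increasing with values in $[0,1]$. Sums over $e$ below run over the edges of $G_i$. By (F1), the conditional variance of $g$ given all edges except $e$ is at least $\rho_e(\partial_eg)^2$. Therefore
\[
\sum_e\rho_e\,\phi_i((\partial_eg)^2)\leq m\,\langle g,(I-P_i)g\rangle
\leq m\max_{0\leq z\leq1}(1-z)z^{2T}\leq\frac mT.
\]
Since $\rho_e\leq1$, Cauchy--Schwarz gives $\sum_e\rho_e\phi_i(\partial_eg)\leq m/\sqrt T$. The function $|A|-g(A)$ is increasing, so FKG and Lemma~\ref{LEM:cov} give
\[
\var(g)\leq\sum_e\cov(g,\ind_e)\leq m\eta_k+\frac{m^2q^{k+1}}{\sqrt T}\leq\gamma.
\]
Thus $T$ steps of $P_i$, started from the density $\psi_i$, end within total variation distance $q\sqrt\gamma/2=\epsilon/(2m^2)$ of $\phi_i$. Further steps do not increase this distance. The chance that $e_i$ is not drawn in $T$ steps is at most $e^{-T/m}\leq m/T\leq\epsilon/(2m^2)$. Hence
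\[
\|\phi_{i-1}P_i^{2T}-\phi_i\|_{\rm TV}\leq\epsilon/m^2.
\]

Start from $\emptyset$, run $P_1,\ldots,P_j$ in turn for $2T$ steps each, and call the result $A^-$. Its law is within $\epsilon/m$ of $\phi_j$. With the same random choices, run $P_j$ for $2jT$ steps from $\emptyset$ to get $A$, and from a draw from $\phi_j$ to get $A^+$. By monotonicity $A^-\subseteq A\subseteq A^+$, so
\[
\prob(A\neq A^+)\leq\mean|A^+|-\mean|A^-|\leq m\cdot\epsilon/m=\epsilon.
\]
This proves the bound for all $t\geq2mT$. Since $n\geq2$ and $m\leq n^2$, we have $2mT\leq(n/\epsilon)^C$ for a suitable $C(q,K,\lambda)$.
\end{proof}

\begin{theorem}
\label{THM:general}
Fix $q\geq1$, $K\geq1$ and $\lambda>1$. On every weighted graph with $\chi(\lambda w)\leq K$, the output of {\tt Heat\_Bath}$(t)$ is within total variation distance $\epsilon$ of $\phi$ once $t\geq(n/\epsilon)^{C(q,K,\lambda)}$. For rational $q$ and weights, there is an FPRAS for $Z$ on these graphs.
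\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{LEM:tv} with $j=m$. For the second, $Z_0=q^n$ and $Z_j/Z_{j-1}=\phi_{j-1}(g_j)$, where $g_j=1+w_{e_j}$ if the ends of $e_j$ are joined and $g_j=1+w_{e_j}/q$ otherwise. These two values are within a factor $q$ of each other.

Average $g_j$ over $O(q^2m^2\epsilon^{-2}\ln(4m))$ independent runs of $P_{j-1}$, each with total variation error at most $\epsilon/(8qm)$. By Hoeffding's inequality, the relative error is at most $\epsilon/(4m)$ with probability at least $1-1/(4m)$. The product of the $m$ estimates with $q^n$ is then within a factor $1\pm\epsilon$ of $Z$ with probability at least $3/4$.
\end{proof}

\section{Applications}
\label{SEC:apply}

It remains to bound $\chi$.

\subsection{Weighted graphs with $q>2$}

Assume~\eqref{EQN:node}. Put
\[
s=q-1,\qquad x_e=\Big(\frac{1+w_e/s}{1+w_e}\Big)^{1/2},\qquad y_v=\frac1s\prod_{e\ni v}x_e^{-1}.
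\]
Then $0<x_e<1$, and~\eqref{EQN:node} says exactly that $y_v\leq s^{-\delta}$. The quantity $x_e$ is the edge interaction in the two-spin approximation of Bencs, Borb\'enyi and Csikv\'ari~\cite{bbc}.

The plan is to replace two of the $q$ colors by the positive and negative values of an integer height function. This can only strengthen their correlations, and the correlations of the height function can be bounded by Fourier analysis.

For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$. Let $Z_S(r)$ be the random cluster partition function of $(S,E(S))$ with weights $w$ and cluster weight $r>0$, where $Z_\emptyset(r)=1$. Give $h\in\Z^V$ the weight
\begin{equation}
\label{EQN:height}
\Gamma(h)\prod_{v}y_v^{|h_v|},\qquad\text{where }\
\Gamma(h)=\prod_{uv\in E}x_{uv}^{|h_u-h_v|}\prod_{j\in\Z}Z_{h^{-1}(j)}(q-2).
\end{equation}
Since $\Gamma$ is bounded and $y_v<1$, the weights are summable. Write $\langle\cdot\rangle$ for the mean under the normalized weights, and let $\sigma_v=\sgn(h_v)\in\{-1,0,1\}$.

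The first lemma is a duality argument of the kind used for integer valued fields in~\cite{fp,el}.

\begin{lemma}
\label{LEM:fourier}
For every $S\subseteq V$, $\ \sum_{u,v\in S}\langle\sigma_u\sigma_v\rangle\leq|S|\coth^2(\delta\ln s)$.
\end{lemma}

\begin{proof}
Expanding the partition functions gives
\[
\Gamma(h)=\prod_{uv\in E}x_{uv}^{|h_u-h_v|}\sum_{A\subseteq E}w^A(q-2)^{c(A)}\prod_{uv\in A}\ind(h_u=h_v).
\]
The functions $j\mapsto x^{|j|}$ and $j\mapsto\ind(j=0)$ are the Fourier coefficients of the Poisson kernel and of the uniform measure on the circle. Products and positive combinations of Fourier transforms of positive measures are again of this form. So $\Gamma(h)=\int e^{i\theta\cdot h}\,\nu(d\theta)$ for a finite positive measure $\nu$ on $[0,2\pi)^V$.

For $0<y<1$,
\[
\sum_{j\in\Z}y^{|j|}e^{ij\theta}=\frac{1-y^2}{1-2y\cos\theta+y^2}=:H_y(\theta)>0,
\qquad
\sum_{j\in\Z}\sgn(j)y^{|j|}e^{ij\theta}=i\,\frac{2y\sin\theta}{1-y^2}H_y(\theta).
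\]
Let $\mean'$ be the mean under the probability measure proportional to $\prod_vH_{y_v}(\theta_v)\,\nu(d\theta)$, and put $\xi_v=2y_v\sin\theta_v/(1-y_v^2)$. Summing over $h$ under the integral gives $\langle\sigma_u\sigma_v\rangle=-\mean'[\xi_u\xi_v]$ for $u\neq v$. Hence
\[
\sum_{u,v\in S}\langle\sigma_u\sigma_v\rangle
=\sum_{v\in S}\big(\langle\sigma_v^2\rangle+\mean'[\xi_v^2]\big)-\mean'\Big[\Big(\sum_{v\in S}\xi_v\Big)^2\Big]
\leq\sum_{v\in S}\Big(\frac{1+y_v^2}{1-y_v^2}\Big)^2.
\]
Each term is at most $\coth^2(\delta\ln s)$ because $y_v\leq s^{-\delta}$.
\end{proof}

To compare the signs with the clusters of $\phi$, call a function $\kappa$ on subsets of $E$ a \emph{bonus} if it is increasing, $\kappa(\emptyset)=1$, and $\kappa(A\cup A')=\kappa(A)\kappa(A')$ whenever no edge of $A$ shares a node with an edge of $A'$. For a component $D$ of $A$, write $\kappa(D)$ for the value on its edge set. An isolated node has value 1.

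\begin{lemma}
\label{LEM:bonus}
If $\kappa$ is a bonus and $\alpha\in[0,1]$, then $\kappa^{[\alpha]}(A)=\prod_D(1-\alpha+\alpha\kappa(D))$ is a bonus, where $D$ runs over the components of $A$.
\end{lemma}

\begin{proof}
Only monotonicity needs checking. Adding an edge within a component does not lower its factor. If the new edge joins components with values $\kappa_1,\kappa_2\geq1$, then the merged component has value at least $\kappa_1\kappa_2$, and
\[
(1-\alpha+\alpha\kappa_1\kappa_2)-(1-\alpha+\alpha\kappa_1)(1-\alpha+\alpha\kappa_2)=\alpha(1-\alpha)(\kappa_1-1)(\kappa_2-1)\geq0.\qedhere
\]
\end{proof}

\begin{lemma}
\label{LEM:compare}
For all $u,v\in V$, $\ \langle\sigma_u\sigma_v\rangle\geq(2/q)\,\tau(u,v)$.
\end{lemma}

\begin{proof}
\emph{The law of the signs.}
Substitute the definition of $y_v$ into~\eqref{EQN:height}. The exponent of $x_{ab}$ becomes $|h_a-h_b|-|h_a|-|h_b|$. This equals $-2\min(|h_a|,|h_b|)$ if $h_ah_b>0$, and 0 otherwise. So the total weight of the heights that are positive on $S_+$, zero on $S_0$ and negative on $S_-$ is
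\begin{equation}
\label{EQN:signs}
Z_{S_0}(q-2)\,M(S_+)\,M(S_-),
\end{equation}
where
\[
M(S)=\sum_{h:S\to\{1,2,\ldots\}}\ \prod_{a\in S}s^{-h_a}\prod_{ab\in E(S)}x_{ab}^{-2\min(h_a,h_b)}\prod_{j\geq1}Z_{h^{-1}(j)}(q-2).
\]
This series converges because the weights~\eqref{EQN:height} are summable. Define $M_0(S)=Z_S(1)$ and
\begin{equation}
\label{EQN:rec}
M_{N+1}(S)=s^{-|S|}\prod_{e\in E(S)}x_e^{-2}\ \sum_{S'\subseteq S}Z_{S\setminus S'}(q-2)\,M_N(S').
\end{equation}
Unfolding~\eqref{EQN:rec} writes $M_N(S)$ as a sum over chains $S=S_1\supseteq\cdots\supseteq S_{N+1}$. Identify a chain with the function $h$ that has $S_j=\{h\geq j\}$ and $h\leq N+1$. The chains with $S_{N+1}=\emptyset$ give exactly the terms of $M(S)$ with $\max h\leq N$. The others give the terms with $\max h=N+1$, each multiplied by a factor that depends only on $S_{N+1}$ and is therefore bounded uniformly in $N$. Hence $M_N(S)\to M(S)$.

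\emph{A cluster representation.}
We claim that there are bonuses $\kappa_N$ such that for all $S$,
\begin{equation}
\label{EQN:kappa}
M_N(S)=\sum_{A\subseteq E(S)}w^A\kappa_N(A).
\end{equation}
For $N=0$ take $\kappa_0=1$. Suppose~\eqref{EQN:kappa} holds for $N$. The sum over $S'$ in~\eqref{EQN:rec} then chooses an edge set $A'\subseteq E(S)$ and assigns each component $D$ of $(S,A')$ either to $S'$ or to its complement. So that sum equals
\[
\sum_{A'\subseteq E(S)}w^{A'}\prod_D(s-1+\kappa_N(D)).
\]
The graph $(S,A')$ has $|S|-|A'|+\cyc(A')$ components, where $\cyc$ denotes the cycle rank. The function $s^{\cyc}$ is a bonus because $s>1$. By Lemma~\ref{LEM:bonus}, so is the product $\kappa'=s^{\cyc}\kappa_N^{[1/s]}$. We obtain
\[
M_{N+1}(S)=\prod_{e\in E(S)}x_e^{-2}\sum_{A'\subseteq E(S)}(w/s)^{A'}\kappa'(A').
\]
Put $a_e=(1+w_e)/(s+w_e)\in(0,1)$. The definition of $x_e$ gives
\[
x_e^{-2}w_e/s=w_ea_e,\qquad x_e^{-2}=1+w_e(1-a_e).
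\]
Use the first identity for edges in $A'$ and expand the second for the remaining edges:
\[
M_{N+1}(S)=\sum_{A\subseteq E(S)}w^A\sum_{A'\subseteq A}a^{A'}(1-a)^{A\setminus A'}\kappa'(A').
\]
Let $\kappa_{N+1}(A)$ be the inner sum. It is the mean of $\kappa'$ after each edge $e$ of $A$ is kept independently with probability $a_e$. This operation preserves all three properties of a bonus, so~\eqref{EQN:kappa} holds for $N+1$.

\emph{The comparison.}
Let $\langle\cdot\rangle_N$ be the mean under the law of the signs obtained by putting $M_N$ in place of $M$ in~\eqref{EQN:signs}. By~\eqref{EQN:kappa}, this law can be generated in two steps. First draw $A$ with probability proportional to
\[
w^A\prod_D(q-2+2\kappa_N(D))=w^Aq^{c(A)}\kappa_N^{[2/q]}(A).
\]
Then independently give each component $D$ the sign $0$, $+1$ or $-1$, with probabilities proportional to $q-2$, $\kappa_N(D)$ and $\kappa_N(D)$.

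Given $A$, the mean of $\sigma_u\sigma_v$ is 0 if $u$ and $v$ are in different components. If both are in $D$, it is $2\kappa_N(D)/(q-2+2\kappa_N(D))\geq2/q$. The law of $A$ is $\phi$ reweighted by the increasing function $\kappa_N^{[2/q]}$, so by FKG it joins $u$ and $v$ with probability at least $\tau(u,v)$. Thus $\langle\sigma_u\sigma_v\rangle_N\geq(2/q)\tau(u,v)$. Now let $N\to\infty$.
\end{proof}

\begin{theorem}
\label{THM:weighted}
Fix $q>2$ and $\delta\in(0,1)$. Every weighted graph satisfying~\eqref{EQN:node} has
\[
\chi(w)\leq\frac q2\coth^2\big(\delta\ln(q-1)\big).
\]
The conclusions of Theorem~\ref{THM:general} hold on these graphs with $C=C(q,\delta)$.
\end{theorem}

\begin{proof}
The bound on $\chi$ follows from Lemmas~\ref{LEM:fourier} and~\ref{LEM:compare}. The function $z\mapsto\ln[(1+z)/(1+z/s)]$ vanishes at 0 and is concave, since its derivative is $(s-1)/[(1+z)(s+z)]$. So multiplying the weights by $\lambda=1+\delta/2$ multiplies the left side of~\eqref{EQN:node} by at most $\lambda$. Thus $\lambda w$ satisfies~\eqref{EQN:node} with $\delta/2$ in place of $\delta$, and~\eqref{EQN:hyp} holds with $K=(q/2)\coth^2((\delta/2)\ln s)$.
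\end{proof}

\subsection{Graphs of bounded degree}

For $q\leq2$ a direct count is enough.

\begin{lemma}
\label{LEM:smallq}
Let $1\leq q\leq2$, let all weights equal $w$, and put $p'=w/(q+w)$. If $G$ has maximum degree at most $\Delta$ and $(\Delta-1)p'<1$, then $\chi(w)\leq1+\Delta p'/(1-(\Delta-1)p')$.
\end{lemma}

\begin{proof}
Let $e=uv$ be an edge and $z$ a node. Let $\tau_0$ be the connection probability in $G-e$, and let $\beta$ be the probability in $G-e$ that $u$, $v$ and $z$ are all joined. Summing over the state of $e$ gives
\[
\tau(v,z)=\frac{(1+w/q)\tau_0(v,z)+(w/q)\tau_0(u,z)+w(1-2/q)\beta}{1+w/q+w(1-1/q)\tau_0(u,v)}
\leq\tau_0(v,z)+p'\tau_0(u,z).
\]
By induction on the number of edges, $\tau(v,z)$ is at most the sum of $(p')^{\ell}$ over all walks from $v$ to $z$ that repeat no edge, where $\ell$ is the length of the walk. At most $\Delta(\Delta-1)^{\ell-1}$ such walks of length $\ell\geq1$ start at $v$. Summing over $\ell$ bounds $\sum_z\tau(v,z)$, and hence $\chi(w)$.
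\end{proof}

\begin{theorem}
\label{THM:main}
Fix $\Delta\geq3$, a real $q\geq1$ and $0<p<p_c(q,\Delta)$. There is $C=C(p,q,\Delta)$ such that on every graph of maximum degree at most $\Delta$, the output of {\tt Heat\_Bath}$(t)$ is within total variation distance $\epsilon$ of $\phi$ once $t\geq(n/\epsilon)^C$. For rational $p$ and $q$, there is an FPRAS for $Z$ on these graphs.
\end{theorem}

\begin{proof}
Let $w=p/(1-p)$. For $q\leq2$, the condition $p<p_c$ says that $(\Delta-1)w/(q+w)<1$. This remains true with $\lambda w$ in place of $w$ for some $\lambda>1$, so Lemma~\ref{LEM:smallq} and Theorem~\ref{THM:general} apply.

For $q>2$, the condition $p<p_c$ says that $1+w<(s-1)/(s^{1-2/\Delta}-1)$. This rearranges to
\[
\frac{1+w}{1+w/s}<s^{2/\Delta}.
\]
So~\eqref{EQN:node} holds for some $\delta=\delta(p,q,\Delta)>0$, and Theorem~\ref{THM:weighted} applies.
\end{proof}

For the Potts model with integers $q,\Delta\geq3$ and a fixed rational $B>1$, the result can be stated in terms of
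\[
B_o=\frac{q-2}{(q-1)^{1-2/\Delta}-1}.
\]
If $B<B_o$, Theorem~\ref{THM:main} gives a polynomial time approximate sampler and an FPRAS on all graphs of maximum degree $\Delta$. If $B>B_o$, approximating the partition function on these graphs is \#BIS-hard~\cite{gsvy}. Table~\ref{TAB:pc} lists some values of the threshold.

\begin{table}[ht]
\begin{center}
\begin{tabular}{rcccc}
$\Delta$ & $1/\Delta$ (PRAR) & $p_c(3,\Delta)$ & $p_c(10,\Delta)$ & $p_c(100,\Delta)$\\
\midrule
3 & 0.333 & 0.740 & 0.865 & 0.963\\
4 & 0.250 & 0.586 & 0.750 & 0.909\\
5 & 0.200 & 0.484 & 0.658 & 0.849\\
\end{tabular}
\end{center}
\caption{Upper limits on $p$. The PRAR column is the range given in~\cite{huber} for exact sampling with a linear number of random choices. The other columns are the thresholds~\eqref{EQN:pc} for approximate sampling in polynomial time.}
\label{TAB:pc}
\end{table}

\subsection{Subgraphs of a transitive graph}

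Consider an infinite, connected, locally finite transitive graph, such as $\Z^d$, and let $q\geq1$. Hutchcroft~\cite{hutchcroft} proved that below the percolation threshold of the free random cluster measure, the size of the cluster of a node has an exponential tail.

Given $p$ below that threshold, choose $\lambda>1$ so that the weight $\lambda p/(1-p)$ is still subcritical, and let $K$ be the expected cluster size at that weight. By (F2), every finite subgraph satisfies~\eqref{EQN:hyp}. So Theorem~\ref{THM:general} applies to all of them with the same $C$.

\section{Connection to perfect simulation}
\label{SEC:perfect}

The total variation bound can be strengthened to a one-sided pointwise bound, and that is enough to remove the error from the output. Let $L=1+\ln(1+\max_ew_e)$, which is a constant in the setting of Theorem~\ref{THM:main}.

\begin{lemma}
\label{LEM:pointwise}
Under~\eqref{EQN:hyp} there is $C'=C'(q,K,\lambda)$ such that for $\epsilon\in(0,1)$ and $t\geq L(n/\epsilon)^{C'}$,
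\[
P^t(\emptyset,A)\leq(1+\epsilon)\phi(A)\qquad\text{for every }A\subseteq E.
\]
\end{lemma}

\begin{proof}
Put $\epsilon'=\epsilon/(2m(q+1))$. Let $T$ be the least integer with $T\geq(n/\epsilon')^C$ and $e^{-T/m}(1+\max_ew_e)\leq\epsilon'$, where $C$ comes from Lemma~\ref{LEM:tv}. We first bound the density of $\phi_{j-1}P_j^{2T}$ with respect to $\phi_j$.

Since $\phi_{j-1}\leq(1+w_{e_j})\phi_j$, the runs that miss $e_j$ during the first $T$ steps contribute at most $\epsilon'$. The other runs contribute a combination, of total weight at most 1, of densities $P_j^r\psi_j$ with $r\geq T$, where $\psi_j$ is given by~\eqref{EQN:psi}. Each of these densities is decreasing, so it is largest at $\emptyset$. There it is at most $1+q\epsilon'$, by Lemma~\ref{LEM:tv} and the facts $\phi_j(\psi_j)=1$ and $0\leq\psi_j\leq q$. Hence
\[
\phi_{j-1}P_j^{2T}\leq(1+(q+1)\epsilon')\,\phi_j.
\]

Now run $P_1,\ldots,P_m$ in turn from $\emptyset$, for $2T$ steps each. The resulting law is at most $e^{\epsilon/2}\phi\leq(1+\epsilon)\phi$. The chain $P$ dominates this process, so $P^t(\emptyset,\emptyset)\leq(1+\epsilon)\phi(\emptyset)$ for $t=2mT$. By reversibility and monotonicity,
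\[
\frac{P^t(\emptyset,A)}{\phi(A)}=\frac{P^t(A,\emptyset)}{\phi(\emptyset)}\leq\frac{P^t(\emptyset,\emptyset)}{\phi(\emptyset)}\leq1+\epsilon.
\]
Further steps preserve this bound, and $2mT\leq L(n/\epsilon)^{C'}$ for a suitable $C'$.
\end{proof}

Take $q$, the weights and $\epsilon$ to be rational, and let $t=\lceil L(n/\epsilon)^{C'}\rceil$. By Lemma~\ref{LEM:pointwise}, $[(1+\epsilon)\phi-P^t(\emptyset,\cdot)]/\epsilon$ is a probability distribution. So the mixture construction of G\"obel, Liu, Manurangsi and Pappik~\cite{glmp} applies. With probability $1/(1+\epsilon)$, output {\tt Heat\_Bath}$(t)$. Otherwise, compute this residual distribution by enumeration and draw from it.

The output has law exactly $\phi$, and with probability at least $1-\epsilon$ it costs only $t$ steps of the chain. In particular this holds for every $p<p_c(q,\Delta)$ on every graph of maximum degree $\Delta$. The rare branch takes exponential time, so the construction does not give a polynomial expected running time. Whether that can be achieved throughout $p<p_c$, and what happens at $p=p_c$, are not settled here.

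\end{document}
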